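# How Well Weight Spectra Predict the Free Energy of a Collapsed Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilson et al. (2026) expressed the Bayes free energy of an interpolating regression model through the trace and log-determinant of its final-layer weights. They apply this metric to classifiers, and leave a derivation for classification open. We determine how far such an extension can go in the following setting. The loss is cross-entropy on $m$ balanced classes, and the free energy is taken at zero temperature and optimal prior scale. The features are collapsed to centered class vectors of equal length, with pairwise cosines at most $\varepsilon/(2\log m)$ in absolute value. The final layer is trained with polynomially small weight decay.

As $\varepsilon\to0$, the free energy is $m\log m+(V+o(1+V))\log^2m$, where $V$ is the normalized variance of the weight spectrum. For small fixed $\varepsilon$, and $m$ a large power of two, we prove two sharp lower bounds. The best function of the trace and determinant has worst-case error $(\varepsilon^2/8+O(\varepsilon^3))m$, as does the best constant. The best function of the entire final-layer spectrum has worst-case error of order exactly $\varepsilon^3m$. We also construct classifiers with High-Temperature Marchenko–Pastur spectra whose free energies the log-determinant metric ranks in the wrong order.

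## 1 Introduction

Data-free metrics try to judge a trained network from its weights. The best known ones measure the tails of weight spectra, following the theory of Heavy-Tailed Self-Regularization (HT-SR) (Martin & Mahoney, 2021; Martin et al., 2021).

Wilson et al. (2026) recently gave one spectral metric a statistical meaning. Suppose that the features $\Phi$ and targets $Y$ both have rank $m$, and that the final layer $W=\Phi^\dagger Y$ interpolates. Under squared loss and at vanishing temperature, the negative log-marginal likelihood of $\Phi$, or *Bayes free energy*, is then $m^2$ times

$$
\frac{\lambda}{2m}\operatorname{Tr}W^TW-\frac1{2m}\log\det W^TW+\frac12\log\frac{2\pi}{\lambda},\tag{BFE-W}
$$

up to terms shared by all models. Here $\lambda$ is the prior precision. At the optimal $\lambda$, (BFE-W) is a constant plus

$$
\mathcal B(W)=\frac12\log\frac{\text{arithmetic mean of the non-zero eigenvalues of }W^TW}{\text{geometric mean of these eigenvalues}}.
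$$

Their experiments, however, concern image classifiers and language models, and they list the restriction to regression as a limitation. This leaves two questions. Does (BFE-W) evaluate the free energy under cross-entropy? If not, how well can *any* function of the final-layer spectrum do?

We answer both for balanced classes whose features are collapsed to centered vectors of equal length, with weights trained under polynomially small weight decay. The answers depend on the *coherence* $\varepsilon$, which is $2\log m$ times the largest absolute cosine between two class vectors.

> In this setting, as $\varepsilon\to0$, the zero-temperature free energy at the optimal prior scale is
> $$\mathcal F=m\log m+\big(V_W+o(1+V_W)\big)\log^2m,\qquad V_W=\frac{m\operatorname{Tr}[(W^TW)^2]}{(\operatorname{Tr}W^TW)^2}-1.$$

A weight-only formula therefore exists, but it involves the second moment of the spectrum in place of the log-determinant. It holds at every width, including widths below $m$. Its accuracy cannot be improved by using more of the spectrum.

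> **Theorem (Informal).** In the same setting, consider all features of coherence at most a small constant $\varepsilon$, with $m$ a large power of two. To leading order in $\varepsilon$, no function of (BFE-W) has smaller worst-case error for $\mathcal F$ than a constant, which has error $\varepsilon^2m/8$. Every function of the final-layer spectrum has worst-case error at least $c\varepsilon^3m$, and the formula above attains this order.

**Contributions.** Under the assumptions just described, we:

1. Expand the cross-entropy free energy to third order in the feature correlations (Theorem 1).
2. Evaluate its leading model-dependent term from the trained weights (Theorem 2).
3. Prove matching upper and lower bounds for (BFE-W) and for all spectral metrics of the final layer (Theorem 3).
4. Construct trained classifiers with prescribed spectra, including heavy-tailed pairs that (BFE-W) misranks (Theorem 4 and Corollary 1).

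Section 2 reviews earlier work. Section 3 contains the expansion and the lower bounds, Section 4 treats heavy tails, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Related work & background

**Data-free metrics.** Hodgkinson et al. (2025) proposed the High-Temperature Marchenko–Pastur (HTMP) law as a model for trained spectra, and Wilson et al. (2026) computed the limit of (BFE-W) under it. Mason-Williams et al. (2026), following the strategy of Dinh et al. (2017), alter trained networks so that HT-SR metrics change while predictions do not. Our lower bounds hold the metric fixed and change the free energy. They cover every function of the final-layer spectrum, and each final layer in them is an exact global minimizer for its features.

**Neural collapse.** Papyan et al. (2020) observed that features collapse to class means, which form a regular simplex and align with the weights. We keep the collapse but allow a non-simplex geometry, since a simplex has a flat spectrum. Lemma 2 is a quantitative form of the alignment, which we need as a tool. The statistic $V_W$ is a normalized frame potential (Welch, 1974; Benedetto & Fickus, 2003). Lu & Steinerberger (2020) found this potential in the expansion of the training loss at small logit scale. Here it arises from the marginal likelihood at large logit scale.

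**Version spaces and Gaussian maxima.** Our marginal likelihood is the prior mass of the classifiers that fit the data. This quantity goes back to Gardner (1988), and it enters the PAC-Bayes bound of Valle-Pérez et al. (2019). Theisen et al. (2021) analyze it for equicorrelated binary data. For many classes, it is proportional to the probability that $m$ correlated Gaussian argmaxes are all distinct. The case of two argmaxes underlies the rounding scheme of Frieze & Jerrum (1997).

Our starting tool is Gaussian interpolation (Plackett, 1954), which Berman (1964) applied to extremes. Such comparisons, like the recent simplex comparison of Mulgund (2026), concern the maximum of one Gaussian vector. Our event couples $m$ vectors and has probability about $m^{-m}$. To our knowledge, its expansion is new.

## 3 Free energy for trained classifiers

We first expand the free energy in terms of the features, then pass to the weights, and then prove the lower bounds.

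**Notation.** The features are $\Phi\in\mathbb R^{n\times d}$, with rows $\phi_i$, and the final layer is $W\in\mathbb R^{d\times m}$. The one-hot label matrix $Y\in\mathbb R^{n\times m}$ has $n/m$ samples in each class. The loss is

$$
\mathcal L(W,\Phi)=-\frac mn\sum_{i=1}^n\log\operatorname{softmax}(W^T\phi_i)_{y_i}.
$$

Fix $p>0$ and put $\omega=m^{-p}$. The *trained weights* are the unique minimizer of $\mathcal L+\frac\omega2\|W\|_F^2$. They satisfy $W\mathbf 1=0$, so determinants are taken over the non-zero eigenvalues. Throughout, $L=2\log m$. Constants $c,C,\varepsilon_0>0$, and those implicit in $O(\cdot)$, depend at most on $p$.

### 3.1 Marginal likelihood under cross-entropy

For temperature $\tau$, let $\mathcal Z_{\tau,\sigma}(\Phi)=\mathbb E\exp(-\mathcal L(W,\Phi)/\tau)$, where $W$ has independent $\mathcal N(0,\sigma^2)$ entries. The metric $\mathcal B$ comes from sending $\tau\to0$ and optimizing the prior scale. We take the same two steps:

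$$
\mathcal F(\Phi)=\lim_{\tau\to0}\ \inf_{\sigma>0}\,\{-\log\mathcal Z_{\tau,\sigma}(\Phi)\}.
$$

The optimization comes first, because cross-entropy never vanishes at finite $W$.

**Assumption 1 (Collapse).** $\Phi=YM$, where the rows of $M\in\mathbb R^{m\times d}$ sum to zero and have a common length $\nu\in[1/2,2]$.

For one-hot labels, the rank and interpolation assumptions of Wilson et al. (2026) already give $\Phi=YM$. Centering and equal lengths are additional, and we do not require $d\ge m$. Define

$$
K=\nu^{-2}MM^T,\qquad J=L(K-I),\qquad \varepsilon(\Phi)=\max_{a,b}|J_{ab}|,\qquad V_\Phi=\frac1m\operatorname{Tr}K^2-1.
$$

**Lemma 1.** *Let $Z\in\mathbb R^{m\times m}$ have independent $\mathcal N(0,K)$ columns, and let $\mathcal A=\{Z_{aa}>Z_{ac}\text{ for all }a\ne c\}$. Under Assumption 1, $\mathcal F(\Phi)=-\log\mathbb P(\mathcal A)$.*

*Proof.* The logits $MW$ have the law of $\sigma\nu Z$. Outside $\mathcal A$ we have $\mathcal L\ge\log2$, so $\mathcal Z_{\tau,\sigma}\le\mathbb P(\mathcal A)+2^{-1/\tau}$. On $\mathcal A$ we have $\mathcal L\to0$ as $\sigma\to\infty$, so $\sup_\sigma\mathcal Z_{\tau,\sigma}\ge\mathbb P(\mathcal A)$. ∎

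**Theorem 1.** *There are absolute constants $\varepsilon_0,C$ and a sequence $\eta_m\to0$ with the following property. Under Assumption 1, if $\varepsilon=\varepsilon(\Phi)\le\varepsilon_0$, then*

$$
\mathcal F(\Phi)=m\log m+\frac1{4m}\sum_{a,b}J_{ab}^2+\frac1{12m}\sum_{a,b}J_{ab}^3-\frac1{3m^2}\operatorname{Tr}(J^3)+\mathrm{Err},\tag{1}
$$

*where $|\mathrm{Err}|\le C(\varepsilon^2+\eta_m)L^2V_\Phi+CL$.*

The proof is in Appendix A. The quadratic term equals $V_\Phi\log^2m$, and both cubic terms are $O(\varepsilon L^2V_\Phi)$. Every displayed term is a function of the spectrum of $K$, except the sum of cubed entries. That term will give the lower bound for spectral metrics.

### 3.2 Passing to the final-layer weights

Under squared loss, $W$ is a pseudo-inverse of $M$. Under cross-entropy, it is close to a multiple of the transpose.

**Lemma 2.** *Under Assumption 1, if $\varepsilon=\varepsilon(\Phi)\le\varepsilon_0$, the trained weights are a positive multiple of $M^T(I+\Delta)$, where $\|\Delta\|_{\rm op}\le C\varepsilon$.*

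**Theorem 2.** *Under Assumption 1, if $\varepsilon=\varepsilon(\Phi)\le\varepsilon_0$, the trained weights satisfy*

$$
\big|\mathcal F(\Phi)-m\log m-V_W\log^2m\big|\le C(\varepsilon+\eta_m)(1+V_W)\log^2m.\tag{2}
$$

Both proofs are in Appendix B. The width $d$ does not appear in (2), so the formula compares models of different widths directly.

**Remark 1.** Wilson et al. (2026) motivate interpolation for classifiers through the max-margin results of Wang et al. (2021). With positive weight decay, however, exact interpolation forces a flat spectrum, whatever the features are. Let $\Pi=I-\mathbf 1\mathbf 1^T/m$, and suppose that $\Phi W$ is a multiple of $Y\Pi$. Then so is $Y-P$, where $P$ holds the softmax probabilities. Stationarity gives $\omega W^TW=\frac mn(\Phi W)^T(Y-P)$, which is a multiple of $\Pi$.

### 3.3 Lower bounds for data-free metrics

For a statistic $T$ of the trained weights, define the minimax error per class,

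$$
\mathcal R_m(T,\varepsilon)=\frac1m\inf_f\ \sup_{\Phi}\big|f(T(W))-\mathcal F(\Phi)\big|.
$$

The infimum is over all functions. The supremum is over features that satisfy Assumption 1 and $\varepsilon(\Phi)\le\varepsilon$.

**Theorem 3.** *For every $\varepsilon\in(0,\varepsilon_0]$ and all sufficiently large powers of two $m$, the following hold.*

**a.** *If $T$ is constant, or if $T$ consists of the trace and determinant of $W^TW$, then*
$$|\mathcal R_m(T,\varepsilon)-\varepsilon^2/8|\le C\varepsilon^3.$$
*The same holds if $T$ consists of the values of* (BFE-W) *for all $\lambda$.*

**b.** *If $T$ is the full spectrum of $W^TW$, then*
$$c\varepsilon^3\le\mathcal R_m(T,\varepsilon)\le C\varepsilon^3,$$
*and the upper bound is attained by $m\log m+V_W\log^2m$.*

The proof is in Appendix C. For part (b), we group the classes into superclasses placed at the vertices of a cube in one model, and of a regular tetrahedron in the other. The two models have the same labels, width, weight decay and final-layer singular values. Their free energies differ by at least $c\varepsilon^3m$.

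In these examples $\mathcal F-m\log m$ has order $\varepsilon^2m$. Hence the relative error of order $\varepsilon$ in (2) is unavoidable. In particular, the requirement that cosines be $o(1/\log m)$ cannot be relaxed to $O(1/\log m)$, for any spectral formula with vanishing relative error.

## 4 Heavy tails under cross-entropy

To apply Theorem 2 to a model of trained spectra, we must know that such spectra occur.

### 4.1 Attainable weight spectra

**Theorem 4.** *Let $m\to\infty$ through powers of two. For each $m$, let $s_1,\dots,s_{m-1}\ge0$ sum to $m$, and suppose that $v_m=\frac1m\sum_js_j^2-1$ is $o(m/\log^3m)$. Then, for large $m$ and any width $d\ge\#\{j:s_j>0\}$, there are features satisfying Assumption 1 such that:*

- *$\varepsilon(\Phi)\to0$;*
- *the spectrum of $W^TW$ is exactly proportional to $(s_1,\dots,s_{m-1},0)$;*
- *$\mathcal F(\Phi)=m\log m+(v_m+o(1+v_m))\log^2m$.*

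### 4.2 Free energy for specific spectra

Fix $\gamma\in(0,1)$. Let $X_\kappa$ have the HTMP law with parameters $\gamma$ and $\kappa>0$, scaled to have mean one. By Wilson et al. (2026, Appendix D), $\log X_\kappa$ is integrable and $\operatorname{Var}X_\kappa=\gamma(1+2/\kappa)$. Up to scale, the shifted HTMP laws that they fit are those of $1-r+rX_\kappa$, with $r\in(0,1]$.

**Corollary 1.** *For every law $\mu$ in this family and every $A>1$, there is a law $\mu'$ in the family with the following property. There are two sequences as in Theorem 4, with limiting normalized weight spectra $\mu$ and $\mu'$, such that*

$$
\lim\mathcal B(W')<\lim\mathcal B(W),\qquad\text{but}\qquad\lim\frac{\mathcal F(\Phi')-m\log m}{\mathcal F(\Phi)-m\log m}=A.
$$

Theorem 4 and Corollary 1 are proved in Appendix C. One conclusion of Wilson et al. (2026) does carry over: at fixed $r$, the limiting variance $r^2\gamma(1+2/\kappa)$, and hence the limiting excess free energy, decreases in $\kappa$.

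**Power laws.** Take $s_j\propto j^{-1/(\alpha-1)}$, which corresponds to the HT-SR exponent $\alpha$. Evaluating $v_m$ in Theorem 4 gives

$$
\frac{\mathcal F-m\log m}{\log^2m}\sim
\begin{cases}
\dfrac1{(\alpha-1)(\alpha-3)},&\alpha>3,\\[2mm]
\frac14\log m,&\alpha=3,\\[1mm]
\big(\tfrac{\alpha-2}{\alpha-1}\big)^2\zeta\big(\tfrac2{\alpha-1}\big)\,m^{(3-\alpha)/(\alpha-1)},&2<\alpha<3.
\end{cases}
$$

By contrast, $\mathcal B(W)$ has a finite limit for every $\alpha>2$. For $1<\alpha\le2$, we have $v_m\ge cm/\log^2m$. Since $V_\Phi\le\varepsilon^2m/L^2$, Lemma 2 then rules out $\varepsilon\to0$. So the power laws compatible with vanishing coherence are exactly those with $\alpha>2$. The value $2$ is also the lower end of the range that HT-SR associates with well-trained layers.

**Narrow features.** By Cauchy–Schwarz, $1+V_W\ge m/d$. If $d=o(m)$ and $\varepsilon\to0$, Theorem 2 gives

$$
\mathcal F-m\log m\ge(1-o(1))\frac md\log^2m.
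$$

When also $d/\log^3m\to\infty$, Theorem 4 with $d$ equal non-zero eigenvalues attains this bound.

## 5 Conclusion & discussion

For collapsed features of small coherence, the free energy of a classifier can be estimated from its final layer. The relevant statistic is the variance of the spectrum, and (BFE-W) is to leading order no better than a constant in the worst case. The next correction depends on the eigenvectors, and this fixes the accuracy of every spectral metric of that layer.

**Limitations & future work.** We assume exact collapse, centering, equal lengths and small coherence. The spectral term is small compared with $m\log m$, and within-class variation could outweigh it. We treat only zero temperature and the optimal prior scale, and our constructions require $m$ to be a power of two.

The results are asymptotic, and we ran no experiments. They concern free energy, so they do not contradict the observed correlations between (BFE-W) and test accuracy. For nearly flat spectra $\mathcal B\approx V_W/4$, and it would be useful to compare the two metrics on networks where they disagree.

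# Appendices

## A Derivation of the classification free energy

Write $\varepsilon=\varepsilon(\Phi)$, $\delta=\varepsilon/L$, $R=K-I$ and $V=V_\Phi$. Constants in this appendix are absolute. Since $K\mathbf 1=0$,

$$
\sum_bJ_{ab}=-L,\qquad \frac L{m-1}\le\varepsilon,\qquad L^2V=\frac1m\sum_{a,b}J_{ab}^2\le\varepsilon^2m.\tag{3}
$$

In particular, taking $\varepsilon_0$ small forces $m$ to be large. Also $\|J\|_{\rm op}\le m\varepsilon$, so both cubic terms in (1) are $O(\varepsilon L^2V)$.

### A.1 Reduction to independent maxima

Let $\varphi$ and $\Psi$ be the standard normal density and distribution function. For $X\sim\mathcal N(0,K)$ and $u\in\mathbb R^m$, put

$$
G_c(u)=\mathbb P(X_a<u_a\ \forall a\ne c\mid X_c=u_c),\qquad g_c(u)=\frac{G_c(u)}{\prod_{a\ne c}\Psi(u_a)}.
$$

Let $U_1,\dots,U_m$ be independent, each with density $m\varphi\Psi^{m-1}$. The diagonal entries of $Z$ are independent standard normals. Given that they equal $u$, the event $\mathcal A$ has probability $\prod_cG_c(u)$. Hence, for every Borel set $\mathcal U$,

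$$
m^m\,\mathbb P(\mathcal A,\ \operatorname{diag}Z\in\mathcal U)=\mathbb E\Big[\mathbb 1\{U\in\mathcal U\}\prod_cg_c(U)\Big].\tag{4}
$$

Put $E(x)=-m\log\Psi(x)$, so that the $E(U_a)$ are standard exponentials. Let $H=3\sqrt L$, for which $1-\Psi(H)\le m^{-9}$. Define

$$
\mathcal D=\Big\{u\in[-4,H]^m:\sum_aE(u_a)\le9m\Big\},\qquad \xi_a=1+E(u_a),\qquad w_a=\frac{\varphi(u_a)}{\sqrt L}.
$$

The bound $\varphi(x)\le(1+|x|)(1-\Psi(x))$ gives $w_a\le C\xi_a/m$ on $[-4,H]$. On $\mathcal D$ we have $\sum_a\xi_a\le10m$ and $\prod_a\Psi(u_a)\ge e^{-9}$.

### A.2 Expansion of one column

For $\mathbf a\in[m]^{2k}$, let $\{\mathbf a\}$ be its set of entries, and let $J_{\mathbf a}=J_{a_1a_2}\cdots J_{a_{2k-1}a_{2k}}$. Put

$$
A_{c,k}=\sum_{\mathbf a\in[m]^{2k}}|J_{\mathbf a}|\prod_{b\in\{\mathbf a\}\setminus\{c\}}\frac{\xi_b}m,\qquad Q=\frac1m\sum_{a,b}J_{ab}^2\xi_a\xi_b.
$$

**Lemma 3.** *For any numbers $\xi_a\ge1$ with sum at most $10m$, we have $A_{c,k}\le C\varepsilon^k$ for $1\le k\le4$, and $\sum_cA_{c,k}\le C\varepsilon^{k-2}Q$ for $2\le k\le4$.*

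*Proof.* Build $\mathbf a$ one entry at a time. There are at most eight ways to choose $c$ or an earlier entry, and these leave the product of weights unchanged. Any other choice $b$ multiplies it by $\xi_b/m$. So each summation costs a factor of at most $18$, which proves the first bound.

For the second, use $|J_{\mathbf a}|\le\varepsilon^{k-2}(J_{a_1a_2}^2+J_{a_3a_4}^2)/2$, and sum out all entries except the two in the squared factor. Then use $\sum_c\prod_{j\in\{a,b\}\setminus\{c\}}(\xi_j/m)\le3\xi_a\xi_b/m$ for $a\ne b$. ∎

For $s\in[0,1)$, let $F_s$ be the distribution function of $\mathcal N(0,I+sR)$, which is smooth.

**Lemma 4.** *For $u\in\mathcal D$ and every multi-index $\beta$ with $1\le|\beta|\le9$,*

$$
|\partial^\beta F_s(u)|\le CL^{|\beta|/2}\prod_{a:\beta_a>0}w_a.
$$

*Proof.* Fix $s$ and $u$, and let $C_k<\infty$ be the best constant for $|\beta|=k$.

Suppose first that all $\beta_a\le1$. Then $\partial^\beta F_s$ lies between zero and the joint density of the coordinates in the support of $\beta$. Their covariance is $I+O(\delta)$, and $u_a^2\le9L$. So this density is at most $C\prod\varphi(u_a)$, as required.

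Next, the Gaussian density $f$ satisfies $\partial_af+s\sum_bR_{ab}\partial_bf=-x_af$. Integrating over all coordinates except $a$ gives

$$
\partial_a^2F_s=-u_a\partial_aF_s-s\sum_bR_{ab}\partial_a\partial_bF_s.
$$

If $\beta_a\ge2$, further differentiation yields

$$
\partial^\beta F_s=-u_a\partial^{\beta-e_a}F_s-(\beta_a-2)\partial^{\beta-2e_a}F_s-s\sum_bR_{ab}\partial^{\beta-e_a+e_b}F_s.
$$

In each non-zero term the support is that of $\beta$, possibly with $b$ added. Therefore

$$
C_k\le C+3C_{k-1}+(k-2)C_{k-2}+\delta\Big(k+\sum_bw_b\Big)C_k.
$$

The last coefficient is at most $C\delta\le1/2$, and induction on $k$ finishes the proof. ∎

Let $\mathrm{He}_r$ be the monic Hermite polynomials, and define

$$
x_r=L^{-r/2}\mathrm{He}_r,\qquad y_r=mL^{-r/2}\mathrm{He}_{r-1}\,\varphi/\Psi.
$$

Then $x_0=1$. For $r\le3$ and $u_a\in[-4,H]$, we have $|x_r(u_a)|\le C$ and $|y_r(u_a)|\le C\xi_a$. Writing $r_b$ for the number of occurrences of $b$ in $\mathbf a$, set

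$$
q_{c,k}=\frac1{2^kk!}\sum_{\mathbf a\in[m]^{2k}}J_{\mathbf a}\,x_{r_c}(u_c)\prod_{b\in\{\mathbf a\}\setminus\{c\}}\Big(-\frac{y_{r_b}(u_b)}m\Big),\qquad T_k=\sum_cq_{c,k}.\tag{5}
$$

**Lemma 5.** *On $\mathcal D$, we have $|\mathbb P(X\le u)-\prod_a\Psi(u_a)|\le C\varepsilon$, $|g_c-1|\le C\varepsilon$, and*

$$
\Big|\sum_c\log g_c-T_1-T_2-T_3\Big|\le C\sum_cq_{c,1}^2+C\varepsilon^2Q.
$$

*Proof.* Plackett's identity, which is the heat equation for the Gaussian density, states that $\partial_sF_s=\frac12\sum_{a,b}R_{ab}\partial_a\partial_bF_s$. With Lemma 4, it gives $|\partial_sF_s|\le C\varepsilon$, and hence the first claim.

Let $g_{c,s}=\partial_cF_s/\partial_cF_0$. As $s\uparrow1$, this tends to $g_c$, because the conditional Gaussian laws converge and their one-dimensional marginals remain non-degenerate. Since $\partial_cF_0\ge e^{-9}\varphi(u_c)$, iterating Plackett's identity gives $|\partial_s^kg_{c,s}|\le CA_{c,k}$ for $1\le k\le4$.

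At $s=0$, the formula $\varphi^{(r)}=(-1)^r\mathrm{He}_r\varphi$ shows that the $k$th Taylor coefficient is $q_{c,k}$. Thus $|g_c-1|\le C\varepsilon$, and

$$
g_c-1=q_{c,1}+O(A_{c,2})=q_{c,1}+q_{c,2}+q_{c,3}+O(A_{c,4}).
$$

Now use $\log g_c=g_c-1+O((g_c-1)^2)$, together with the bound $\sum_c(A_{c,2}^2+A_{c,4})\le C\varepsilon^2Q$ from Lemma 3. ∎

### A.3 Mean of the expansion

Let $\bar U_a$ be the point of $[-4,H]$ nearest to $U_a$. From now on, $\xi_a$, $Q$, $q_{c,k}$ and $T_k$ are evaluated at $\bar U$. Note that $\xi_a\le2+E(U_a)$. Put $\bar T=\mathbb E(T_1+T_2+T_3)$.

**Lemma 6.** *For an absolute sequence $\eta_m\to0$,*

$$
\bar T=-\frac1{4m}\sum_{a,b}J_{ab}^2-\frac1{12m}\sum_{a,b}J_{ab}^3+\frac1{3m^2}\operatorname{Tr}(J^3)+O(\eta_mL^2V+L).
$$

*Proof.* Hold the exponential variable $E(U_a)$ fixed and let $m\to\infty$. The Gaussian tail asymptotic gives $x_r(\bar U_a)\to1$ and $y_r(\bar U_a)\to E(U_a)$. By dominated convergence, both means tend to $1$.

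Consider a tuple $\mathbf a$ with $j$ distinct entries. Sum the factor following $J_{\mathbf a}$ in (5) over $c$, and take expectations. The result is

$$
(m-j)(-m)^{-j}(1+o(1))+j(-m)^{1-j}(1+o(1))=(j-1+o(1))(-m)^{1-j}.
$$

Its exact value depends only on $m$ and the pattern of equalities in $\mathbf a$.

Suppose that some entry occurs only once in the pattern. By (3), summing its $J$ factor over that entry gives $-L+O(\varepsilon)$. The other entries have at most $m^{j-1}$ values, so the pattern contributes $O(L)$.

Since $J$ has zero diagonal, the remaining patterns with $k\le3$ are the double edge, the triple edge and the triangle. For these, the sums of $J_{\mathbf a}/(2^kk!)$ are $\frac14\sum J_{ab}^2$, $\frac1{12}\sum J_{ab}^3$ and $\frac16\operatorname{Tr}(J^3)$, with $j=2,2,3$ respectively. ∎

We enlarge $\eta_m$ if necessary, so that $\eta_m\ge1/L$.

### A.4 Fluctuations

Let $\mathcal G=\{\bar U\in\mathcal D\}$. On $\mathcal G$, put $\Xi=\sum_c\log g_c(\bar U)-\bar T$.

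**Lemma 7.** $\log\mathbb E[e^{2|\Xi|}\mathbb 1_{\mathcal G}]\le C(\varepsilon^2L^2V+L)$.

*Proof.* Reveal $\bar U_1,\dots,\bar U_m$ in order. Suppose that a variable $T$ has martingale increments satisfying $|D_a|\le h_a\xi_a$, where $h_a$ depends only on earlier coordinates. If $|\theta|h_a\le1/2$, the conditional mean of $e^{\theta D_a}$ is at most

$$
1+\theta^2h_a^2\,\mathbb E[\xi_a^2e^{\xi_a/2}]\le e^{C\theta^2h_a^2}.
$$

Apply this to the increments $D_a\mathbb 1\{|\theta|h_a\le1/2\}$. Provided that $|\theta|h_a\le1/2$ for all $a$ on $\mathcal G$, we get

$$
\mathbb E\Big[\exp\Big(\theta(T-\mathbb ET)-C\theta^2\sum_ah_a^2\Big)\mathbb 1_{\mathcal G}\Big]\le1.\tag{6}
$$

If all $h_a\le1/40$ on $\mathcal G$, then $\theta=\pm20$ and Cauchy–Schwarz give

$$
\mathbb E\big[e^{10|T-\mathbb ET|}\mathbb 1_{\mathcal G}\big]\le2\,\mathbb E\big[e^{C\sum_ah_a^2}\mathbb 1_{\mathcal G}\big]^{1/2}.\tag{7}
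$$

At step $a$, write $\tilde\xi_b=\xi_b$ for $b<a$, and $\tilde\xi_b=1$ for $b\ge a$. Thus $\tilde\xi_b\le\xi_b$.

*The term $Q$.* We may take $h_a=\frac Cm\sum_bJ_{ab}^2\tilde\xi_b$. On $\mathcal G$, we have $h_a\le C\varepsilon^2$ and $\sum_ah_a\le CQ$, so $\sum_ah_a^2\le C\varepsilon^2Q$. For $0<\theta\le1$, (6) gives

$$
\mathbb E[e^{\theta Q/2}\mathbb 1_{\mathcal G}]\le e^{\theta\mathbb EQ}\le e^{9\theta L^2V}.\tag{8}
$$

*The terms $T_2$ and $T_3$.* Each summand in (5) is a product of functions of the distinct coordinates in $\{\mathbf a\}$. So for $T_k$ we may take

$$
h_a=C\sum_c\ \sum_{\mathbf a:\,a\in\{\mathbf a\}}|J_{\mathbf a}|\prod_{b\in\{\mathbf a\}\setminus\{c\}}\frac{\tilde\xi_b}m.
$$

On $\mathcal G$, count as in Lemma 3, starting from the entry $a$. The term $c=a$ contributes $O(\varepsilon^k)$, and each other $c$ contributes $O(\varepsilon^k/m)$. Also $\sum_ah_a\le C\sum_cA_{c,k}\le CQ$. So again $h_a\le C\varepsilon^2$ and $\sum_ah_a^2\le C\varepsilon^2Q$.

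*The first-order terms.* Abbreviate $x^b=x_1(\bar U_b)$, $y^b=y_1(\bar U_b)$ and $\ell_a=\frac1m\sum_bJ_{ab}y^b$. From (5),

$$
q_{c,1}=-\Big(x^c+\frac{y^c}m\Big)\ell_c+\frac1{2m}\sum_ay^a\ell_a,\qquad
T_1=\frac1m\sum_{a,b}J_{ab}\Big(\frac{m-2}{2m}y^a-x^a\Big)y^b.
$$

Define

$$
\Lambda=\frac Lm+\max_a\ \max_{f\in\{x,y\}}\ \max_{j\in\{a-1,m\}}\Big|\frac1m\sum_{b\le j}J_{ab}(f^b-\mathbb Ef^b)\Big|.
$$

By (3), the means of the $f^b$ contribute only $O(L/m)$ to each full row average. Hence $|q_{c,1}|\le C\Lambda$ on $\mathcal G$. For the same reason, the increments of $T_1$ admit $h_a\le C\Lambda$, defined using only the sums with $j=a-1$. Moreover, $\Lambda\le C\varepsilon$ on $\mathcal G$.

Bernstein's inequality for independent subexponential variables, with a union bound, gives

$$
\mathbb P(\Lambda>L/m+z)\le8m\exp\big(-cm\min\{z^2/\varepsilon^2,\ z/\varepsilon\}\big).
$$

Integrate this over $0\le z\le C\varepsilon$. For any fixed $C'$ and small enough $\varepsilon_0$, we obtain

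$$
\mathbb E[e^{C'm\Lambda^2}\mathbb 1_{\mathcal G}]\le Cm.\tag{9}
$$

*Conclusion.* By Lemma 5, on $\mathcal G$,

$$
|\Xi|\le\sum_{k=1}^3|T_k-\mathbb ET_k|+Cm\Lambda^2+C\varepsilon^2Q.
$$

Apply Hölder's inequality to these five terms. Then use (7), (9), and (8) with $\theta=C\varepsilon^2$. ∎

### A.5 Proof of Theorem 1

We split the expectation in (4) according to $\mathcal G$.

*Outside $\mathcal G$.* Here $\sum_aE(U_a)>8m$. On $\mathcal A$, the diagonal of $Z$ consists of the row maxima $Z_a^*$. Permuting the columns preserves these maxima and produces $m!$ disjoint copies of $\mathcal A$. So the contribution to (4) is at most

$$
\frac{m^m}{m!}\,\mathbb P\Big(\sum_aE(Z_a^*)>8m\Big).
$$

On this event, there are integers $k_a\ge0$ with $\sum_ak_a=7m$ and $E(Z_a^*)\ge k_a$. There are at most $\binom{8m}m\le(8e)^m$ such vectors.

For a fixed vector, set $u_a=E^{-1}(k_a)$ if $k_a\ge1$, and $u_a=H$ otherwise. Then $u\in\mathcal D$. By Lemma 5, one column satisfies the constraints with probability at most $\mathbb P(X\le u)+m^{-8}\le e^{-7}+C\varepsilon$. The columns are independent and $m^m/m!\le e^m$. So the contribution is at most

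$$
\big(8e^2(e^{-7}+C\varepsilon)\big)^m\le e^{-2m}.
$$

*On $\mathcal G$.* Since $E(-4)>9m$, no coordinate is truncated from below. Let $N_H=\#\{a:U_a>H\}$. Lemma 5 gives $G_c(\bar U)\ge e^{-10}$. Therefore $G_c(U)\le e^{10}G_c(\bar U)$ when $U_c>H$. When $U_c\le H$, a union bound gives

$$
G_c(U)\le G_c(\bar U)+m\big(1-\Psi((1-\delta)H)\big)\le G_c(\bar U)+m^{-7}.
$$

Truncation only decreases the denominator of $g_c$. Hence $\prod_cg_c(U)\le2\exp(10N_H+\bar T+\Xi)$. Since $\mathbb Ee^{20N_H}\le2$, Cauchy–Schwarz and Lemma 7 bound the contribution of $\mathcal G$ by $\exp(\bar T+C(\varepsilon^2L^2V+L))$.

For the lower bound, let $\mathcal G'=\mathcal G\cap\{N_H=0\}$, which has probability at least $1/2$. On $\mathcal G'$ we have $\prod_cg_c(U)=e^{\bar T+\Xi}$. Moreover,

$$
\mathbb E[e^\Xi\mathbb 1_{\mathcal G'}]\ge\frac{\mathbb P(\mathcal G')^2}{\mathbb E[e^{-\Xi}\mathbb 1_{\mathcal G'}]}\ge e^{-C(\varepsilon^2L^2V+L)}.
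$$

Finally, $|\bar T|\le m$ by Lemma 6 and (3), so the term $e^{-2m}$ is absorbed. We conclude that

$$
\log\big(m^m\mathbb P(\mathcal A)\big)=\bar T+O(\varepsilon^2L^2V+L).
$$

Lemmas 1 and 6 now give (1). ∎

## B Derivation of the weight formula

Under Assumption 1, the trained weights are the unique solution of

$$
\omega W=M^T(I-P),\tag{10}
$$

where $P$ is the row-wise softmax of $MW$. Suppose that $MW=D+N$, with $D$ diagonal. Let $\Omega(N)$ have zero diagonal, and for $b\neq a$ put

$$
\Omega(N)_{ab}=\frac{e^{N_{ab}}}{\sum_{c\ne a}e^{N_{ac}}},\qquad z_a(N)=N_{aa}-\log\Big(\frac1{m-1}\sum_{c\ne a}e^{N_{ac}}\Big).
$$

Then

$$
I-P=\operatorname{diag}\Big[\Big(1+\frac{e^{D_{aa}+z_a}}{m-1}\Big)^{-1}\Big]\big(I-\Omega(N)\big).\tag{11}
$$

Let $t_0>0$ solve $\omega t_0(1+e^{t_0}/(m-1))=1$. Then $t_0=(1+p+o(1))\log m$.

**Proof of Lemma 2.** Rescaling $M$ to have $\nu=1$ rescales $W$, and changes $\omega$ by a factor of at most $4$. This does not affect the asymptotics of $t_0$. So assume $\nu=1$, and put $\delta=\varepsilon/L\ge1/(m-1)$.

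Consider pairs $(D,\Omega)$ in which $D$ is diagonal with entries in $[0,2t_0]$, and $\Omega$ is row-stochastic with zero diagonal and entries at most $2/(m-1)$. These pairs form a compact convex set. For $N=KD(I-\Omega)-D$,

$$
|N_{ab}|\le2t_0\delta+(1+(m-1)\delta)\frac{4t_0}{m-1}\le10t_0\delta\le C\varepsilon.
$$

Map $(D,\Omega)$ to $(D^+,\Omega(N))$, where $D^+_{aa}$ is the positive root $x$ of $\omega x(1+e^{x+z_a(N)}/(m-1))=1$. By monotonicity, $|D_{aa}^+-t_0|\le|z_a|\le20t_0\delta$. Also $(m-1)\Omega(N)_{ab}=1+O(\varepsilon)$ for $a\ne b$. So this continuous map preserves the set, and Brouwer's theorem gives a fixed point.

At the fixed point, (11) shows that $W=M^TD(I-\Omega)$ solves (10). In operator norm, $D/t_0=I+O(\varepsilon)$ and $\Omega=\mathbf 1\mathbf 1^T/m+O(\varepsilon)$. Since $M^T\mathbf 1=0$, the lemma follows. ∎

**Proof of Theorem 2.** By Lemma 2, the singular values of $W$ are proportional to those of $M$, up to factors $1+O(\varepsilon)$. Hence $1+V_W=(1+O(\varepsilon))(1+V_\Phi)$. Substitute this into Theorem 1, and bound the cubic terms by $O(\varepsilon L^2V_\Phi)$. ∎

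## C Proofs for the lower bounds and examples

Let $m$ be a power of two, and index the classes by a group $\mathbb Z_2^k$. Call $S$ a *Walsh matrix* if $S_{ab}$ depends only on $a+b$. Such matrices are symmetric and commute with each other. They have the form $S=\frac1m\sum_\chi s_\chi\chi\chi^T$, where $\chi$ runs over the $\pm1$-valued characters.

Call $S$ *admissible* if it is also positive semi-definite, has unit diagonal, and satisfies $S\mathbf 1=0$. Write $\hat J=L(S-I)$ and $\hat\varepsilon=\max_{a,b}|\hat J_{ab}|$. As in (3), $\hat\varepsilon\ge L/(m-1)$.

### C.1 Auxiliary lemmas

**Lemma 8 (Prescribed weights).** *Let $S$ be admissible, with $\hat\varepsilon\le\varepsilon_0$. For every $d\ge\operatorname{rank}S$, there are features satisfying Assumption 1 whose trained weights have $W^TW=t_0^2S$. Uniformly in $S$ and $a\ne b$, as $m\to\infty$,*

$$
J_{ab}=\hat J_{ab}+\frac{1+p}m(\hat J^2)_{ab}+O(\hat\varepsilon^3)+o(1).\tag{12}
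$$

*Proof.* Let $\|\cdot\|$ denote the maximum absolute row sum. Consider pairs $(t,B)$ in which $|t-t_0|\le1$, and $B$ is a Walsh matrix with $B\mathbf 1=0$, diagonal entries $-1/m$, and other entries at most $1/(4m)$ in absolute value. This set is non-empty, compact and convex.

On it, $\|B\|\le1/2$, so the entries of $(I-B)^{-1}-I$ are at most $2/m$ in absolute value. It follows that $N=tS(I-B)^{-1}-tI$ is a Walsh matrix with entries $O(\hat\varepsilon)$. In particular, $z=z_a(N)$ does not depend on $a$. Define

$$
B^+=\Omega(N)-\frac{\mathbf 1\mathbf 1^T}m,\qquad t^+=\log\Big[(m-1)\Big(\frac t{\omega t_0^2}-1\Big)\Big]-z.
$$

The off-diagonal entries of $B^+$ are $O(\hat\varepsilon/m)$. By the definition of $t_0$, the expression in square brackets is $(1+o(1))e^{t_0}$. So the map preserves the set, and it has a fixed point.

At the fixed point, put

$$
M=(t/t_0)S^{1/2}(I-B)^{-1},\qquad W=t_0S^{1/2}.
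$$

Then $MW=tI+N$, and (11) gives $I-P=(\omega t_0^2/t)(I-B-\mathbf 1\mathbf 1^T/m)$. Hence (10) holds. The rows of $M$ have equal lengths and sum to zero. The rows of $M$ and the columns of $W$ lie in the range of $S$, so they can be embedded isometrically in $\mathbb R^d$.

It remains to compute $MM^T$. At the fixed point, $\|B\|=O(\hat\varepsilon)$, and so

$$
N_{ab}=\tfrac{1+p}2\hat J_{ab}+O(\hat\varepsilon^2)+o(1).
$$

Expand $\Omega(N)$, using the fact that the rows of $\hat J$ sum to $-L$. This gives $\|B-\frac{1+p}{2m}\hat J\|=O(\hat\varepsilon^2)+o(1)$. Therefore $B'=(I-B)^{-2}-I$ has entries $O(1/m)$, and $\|B'-\frac{1+p}m\hat J\|=O(\hat\varepsilon^2)+o(1)$. Finally,

$$
L(t_0/t)^2MM^T=LI+\hat J+\hat JB'+LB'.
$$

The diagonal entries give $\nu=1+o(1)$, and the other entries give (12). ∎

**Lemma 9 (Prescribed spectrum).** *If $s_1,\dots,s_{m-1}\ge0$ sum to $m$, there is an admissible $S$ with spectrum $(s_1,\dots,s_{m-1},0)$ and $\hat\varepsilon\le CL^{3/2}\|s\|_2/m$.*

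*Proof.* Assign the $s_j$ to the non-trivial characters uniformly at random. Fix a group element $x\ne0$. Among these characters, $m/2-1$ have $\chi(x)=1$ and $m/2$ have $\chi(x)=-1$. Pair characters of opposite signs, leaving one unpaired.

Condition on the unordered pair of values assigned to each pair of characters. Then $mS_{0x}$ is a term bounded by $\|s\|_2$, plus a Rademacher sum whose squared coefficients add up to at most $\|s\|_2^2$. By Hoeffding's inequality, this sum exceeds $\|s\|_2\sqrt{2\log2m}$ in absolute value with probability at most $1/m$. A union bound over the $m-1$ values of $x$ finishes the proof. ∎

### C.2 Proof of Theorem 4

We have $\|s\|_2^2=m(1+v_m)$, so Lemma 9 gives an admissible $S$ with $\hat\varepsilon\to0$. Lemma 8 gives features with $W^TW=t_0^2S$ and $\varepsilon(\Phi)\to0$. Since $V_W=v_m$, Theorem 2 applies. ∎

### C.3 Proof of Theorem 3

*Upper bounds.* By Theorem 1 and (3), for large $m$,

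$$
-C\varepsilon^3\le\frac{\mathcal F-m\log m}m\le\frac{\varepsilon^2}4+C\varepsilon^3.
$$

So the constant $m\log m+\varepsilon^2m/8$ gives the upper bounds in (a). By Lemma 2, $(1+V_W)\log^2m\le C\varepsilon^2m$ for large $m$. So (2) gives the upper bound in (b).

*A family of examples.* Let $\mathcal X$ be a set of $j\le3$ non-trivial characters, and let $0<\theta\le\varepsilon$. Let $S$ be admissible, with eigenvalue $\theta m/L$ on each character in $\mathcal X$, and with equal eigenvalues on the other non-trivial characters.

Put $\Gamma=\sum_{\chi\in\mathcal X}\chi\chi^T$, so that $\Gamma^2=m\Gamma$. Off the diagonal, $\hat J_{ab}=\theta\Gamma_{ab}+o(1)$. Lemma 8 then gives features with

$$
J_{ab}=\theta'\Gamma_{ab}+O(\varepsilon^3)+o(1)\quad(a\ne b),\qquad\theta'=\theta+(1+p)\theta^2.
$$

We have $\sum_{a,b}\Gamma_{ab}^2=jm^2$ and $\operatorname{Tr}(\Gamma^3)=jm^3$. Hence, by Theorem 1,

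$$
\frac{\mathcal F-m\log m}m=\frac{j\theta'^2}4-\frac{j\theta^3}3+\frac{\theta^3}{12m^2}\sum_{a,b}\Gamma_{ab}^3+O(\varepsilon^4)+o(1).\tag{13}
$$

*Lower bound in (a).* Take $j=1$ and $\theta=\varepsilon-(2+p)\varepsilon^2$. For small $\varepsilon$ and large $m$, we have $\varepsilon(\Phi)\le\varepsilon$, and (13) equals $\varepsilon^2/4+O(\varepsilon^3)$.

For the second model, take the eigenvalues $\frac m{m-1}(1\pm x)$, each $m/2-1$ times, and $\frac m{m-1}$ once. As $x$ goes from $0$ to $1$, their product falls continuously from the largest value allowed by the trace to zero. Choose $x$ so that it equals the determinant of the first matrix $S$.

This spectrum has $v_m\le2$. So the construction in Theorem 4 gives $\varepsilon(\Phi)\to0$ and $\mathcal F=m\log m+O(\log^2m)$. The two matrices $W^TW$ have the same rank, trace and determinant, and hence the same (BFE-W) for every $\lambda$. Any prediction based on these is wrong, for one of the two models, by at least half the difference of their free energies.

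*Lower bound in (b).* Take $j=3$ and $\theta=\varepsilon/4$, so that $\varepsilon(\Phi)\le\varepsilon$. For independent characters $\chi_1,\chi_2,\chi_3$, compare

$$
\mathcal X=\{\chi_1,\chi_2,\chi_3\}\qquad\text{and}\qquad\mathcal X'=\{\chi_1,\chi_2,\chi_1\chi_2\}.
$$

With $d=m$, the two trained weight matrices have identical singular values.

The average of $\Gamma_{ab}^3$ counts the ordered triples of characters from the set whose product is trivial. It is $0$ for $\mathcal X$ and $6$ for $\mathcal X'$. By (13), the free energies differ by

$$
\big(\theta^3/2+O(\varepsilon^4)+o(1)\big)m.
$$

This is at least $c\varepsilon^3m$ for small $\varepsilon_0$ and large $m$. ∎

### C.4 Proof of Corollary 1

Draw the $s_j$ independently from $\mu$, and rescale them to sum to $m$. Fix a realization along which the empirical law, the first two moments and the mean logarithm converge. Theorem 4 gives

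$$
\frac{\mathcal F-m\log m}{\log^2m}\to v:=\operatorname{Var}\mu>0,\qquad\mathcal B(W)\to b:=-\frac12\int\log x\,d\mu(x)>0.
$$

Choose $r>0$ so small that $-\frac12\log(1-r)<b$ and $r^2\gamma<Av$. Then choose $\kappa$ with $r^2\gamma(1+2/\kappa)=Av$. The law $\mu'$ of $1-r+rX_\kappa$ has variance $Av$, and it is supported on $[1-r,\infty)$. Repeating the construction for $\mu'$ gives $\lim\mathcal B(W')\le-\frac12\log(1-r)<b$, together with the stated ratio. ∎
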